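\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\KL}{\mathrm{KL}}

\title{\bf Comparing the mixing of conclique-based and single-site Gibbs samplers on lattices and networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Markov random field (MRF) can be simulated by updating one site at a time or by updating whole ``concliques'' of non-neighboring sites. Numerical work has suggested that the two kinds of Gibbs sampler mix at similar rates. We examine this for worst-case total variation mixing, in MRFs on $n$ sites with finite state spaces, bounded neighborhoods, and full conditionals bounded away from zero. The answer depends on geometry. For finite-range models in $\mathbb Z^d$, if a sampler with $Q$ concliques mixes in $T$ sweeps, then the random scan and every fixed order mix in $O(Q^dT^{d+2}\log n)$ sweeps. A similar bound starts from the random scan. Thus polylogarithmic mixing is the same property for samplers with few concliques, for the random scan, and for almost all fixed orders. No monotonicity or spatial mixing is assumed. On general networks this equivalence fails in both directions. We construct autologistic models with two concliques, bounded degree and bounded parameters, for which the random scan and almost all fixed orders mix in $O(\log n)$ sweeps while the conclique-based sampler needs $\Omega(n/\log n)$. In a second family the roles are reversed. Both separations are optimal up to logarithmic factors.
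\end{abstract}

\section{Introduction}

Markov random field (MRF) models for spatial and network data are described by one conditional distribution per site (cf.~Besag 1974), and data sets are usually generated from them by Gibbs sampling. Kaplan, Kaiser, Lahiri, and Nordman (2020) (hereafter [KKLN]) proposed to organize the updates by \emph{concliques}, which are sets containing no two neighboring sites (Kaiser, Lahiri, and Nordman 2012). One sweep of their conclique-based Gibbs sampler (CGS) takes as many parallel steps as there are concliques, often just two. The chromatic sampler of Gonzalez et al.\ (2011) has the same form.

Faster sweeps help only if many more of them are not needed. In the experiments of [KKLN], the CGS and the single-site sampler mixed about equally well, and those authors suggested that the two succeed and fail on the same models. This is a case of the older conjecture that the scan changes mixing times by at most logarithmic factors (cf.~Diaconis 2013; Levin and Peres 2017). We study the suggestion where it is most plausible: each site has finitely many values and boundedly many neighbors, and all conditional probabilities are bounded below. Our criterion is the mixing time, that is, the burn-in required from the worst initial state.

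Our first result supports the suggestion on lattices. If a CGS with $Q$ concliques mixes in $T$ sweeps, then the random scan and every fixed order mix in
\[
O\big(T^2\,V(QT)\log n\big)
\]
sweeps, where $V(r)$ is the largest number of sites in a ball of radius $r$. There is a similar bound in terms of the random scan. The main step shows that mixing of a single model implies an entropy inequality for that model, with no assumption about other boundary conditions. On a lattice $V$ grows polynomially, so polylogarithmic mixing passes from a CGS with few concliques, or from the random scan, to all the other samplers.

Our second result shows that the volume factor is needed. There are autologistic (Ising) models with two concliques, and with degrees and parameters bounded by absolute constants, for which the CGS needs $\Omega(n/\log n)$ sweeps while the random scan and almost all fixed orders need $O(\log n)$. There are others for which the reverse holds. These models have interactions of both signs, and the constants are very large.

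Section~\ref{sec:models} defines the models and samplers. Section~\ref{sec:lattice} gives the comparison theorem, and Section~\ref{sec:network} gives the counterexamples. Section~\ref{sec:conclude} discusses what remains open. Proofs of both theorems are in the appendices.

\subsection{Other comparisons of samplers}

For general targets, Roberts and Rosenthal (2015) and He et al.\ (2016) showed that the scan can change mixing times by polynomial factors. Their discrete examples use growing neighborhoods, or conditional probabilities that vanish or tend to zero. Gaitonde and Mossel (2024) proved that systematic and random scans have polynomially related mixing times, with losses involving powers of $n$ and the logarithm of the smallest joint probability. Spectral gaps are better understood (cf.~Guo, Kara, and Zhang 2018; Chlebicka, {\L}atuszy\'nski, and Miasojedow 2025). With bounded neighborhoods, the detectability lemma (cf.~Anshu, Arad, and Vidick 2016) shows that a fixed order loses only a constant factor in the gap per sweep. Passing from a gap to a mixing time, however, costs a factor of order $n$.

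Sharper comparisons of mixing times have used further structure. Peres and Winkler (2013) treat monotone models. Another line of work assumes fast mixing, or decay of correlations, uniformly over boundary conditions or over conditionings on subsets of sites (Stroock and Zegarlinski 1992; Dyer et al.\ 2004; Caputo and Parisi 2021; Anari et al.\ 2024). Most recently, Blanca and Rafid (2026) derived optimal mixing of systematic scans from approximate tensorization of entropy. Parts (a) and (b) of Theorem~\ref{thm:lattice} give a converse, deriving tensorization from mixing of the unconditioned model alone. To our knowledge, neither this converse nor a polynomial separation under bounded degrees and bounded interactions has appeared before.

The counterexamples borrow two ideas. Ding and Peres (2013) showed that small changes to a random walk can change its mixing time by steering it onto a different route. Von Neumann (1956) made noisy gates reliable by replacing each with a large group, and Pippenger (1985) wired such groups with expanders.

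\section{MRF models and Gibbs samplers}\label{sec:models}

\subsection{MRF formulation}

Let the sites be $1,\dots,n$, with $n\ge2$, each carrying a variable with a finite set of at least two values. Let $\pi$ be a positive joint distribution whose full conditional $f_i$ at site $i$ depends only on the values in a neighborhood $\mathcal N_i$. Neighborhoods are symmetric and define a graph on the sites. Write $V(r)$ for the largest number of sites within graph distance $r$ of one site. Throughout, for constants $\Delta\ge1$ and $b>0$, we assume
\begin{equation}\label{eq:bounded}
|\mathcal N_i|\le\Delta\quad\text{and}\quad f_i(x_i\mid x_{\mathcal N_i})\ge b\qquad\text{for all $i$ and $x$}.
\end{equation}
This covers autologistic models with bounded neighborhoods and bounded parameters, whatever the strength or sign of dependence. Stationarity is not assumed.

\subsection{Concliques and scanning orders}\label{sec:scans}

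Let $P_i$ be the Markov kernel that redraws $x_i$ from $f_i$. If $i$ and $j$ are not neighbors, then $P_iP_j=P_jP_i$. One \emph{sweep} means the following.
\begin{itemize}
\item For a \emph{fixed order} $i_1,\dots,i_n$ of the sites, it is $P_{i_1}\cdots P_{i_n}$.
\item For the \emph{CGS} with a partition into concliques $\mathcal C_1,\dots,\mathcal C_Q$, it updates all of $\mathcal C_1$, then all of $\mathcal C_2$, and so on.
\item For the \emph{random scan}, it is $P^n$, where $P=n^{-1}\sum_iP_i$.
\end{itemize}
A sampler with sweep kernel $K$ has \emph{mixing time}
\[
T=\min\{t\ge1:\max_x\|K^t(x,\cdot)-\pi\|_{\rm TV}\le1/4\}.
\]

Every CGS has the kernel of a fixed order. Conversely, define the \emph{depth} of an order as the largest number of sites on a path that the order visits consecutively along the path. An order of depth $Q$ has the kernel of a CGS with $Q$ concliques. To see this, put a site in $\mathcal C_\ell$ when the longest such increasing path ending there has $\ell$ sites; neighbors then keep their relative order. A uniformly random order has depth at least $r$ with probability at most $n\Delta^{r-1}/r!$. Hence, for fixed $\Delta$, all but a fraction $1/n$ of the orders have depth $O(\log n)$.

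\section{Comparable mixing on lattices}\label{sec:lattice}

\subsection{From mixing to an entropy inequality}

For a distribution $\mu$ on configurations, put
\[
H(\mu)=\KL(\mu\,\|\,\pi),\qquad k_i(\mu)=\KL(\mu\,\|\,\mu P_i)=H(\mu)-H(\mu P_i).
\]
So $k_i(\mu)$ is the relative entropy removed by updating site $i$. Let $\Gamma$ be the smallest constant for which
\begin{equation}\label{eq:AT}
H(\mu)\le\Gamma\sum_{i=1}^nk_i(\mu)\qquad\text{for all }\mu.
\end{equation}
This is approximate tensorization of entropy (cf.~Caputo, Menz, and Tetali 2015). The constant $\Gamma$ belongs to the model and does not involve a scan.

\begin{theorem}\label{thm:lattice}
Assume \eqref{eq:bounded}. The following hold with a constant $C$ depending only on $\Delta$ and $b$.
\begin{enumerate}
\item[(a)] If a CGS with $Q$ concliques has mixing time $T$, then $\Gamma\le CT^2V(QT)$.
\item[(b)] If the random scan has mixing time $T$, then $\Gamma\le CT^2V(6\Delta T)\log n$.
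\item[(c)] The random scan and every fixed order, and hence every CGS, have mixing time at most $C\Gamma\log n$.
\end{enumerate}
\end{theorem}

The new statements are (a) and (b). Part (c) is standard for the random scan, and for fixed orders the implication is due to Blanca and Rafid (2026). We include a short proof of the form that we need.

The idea behind (a) is as follows. In $T$ sweeps the sampler removes at least half of $H(\mu)$. The amount removed by any one update can be bounded by the \emph{initial} quantities $k_i(\mu)$, summed over the updates that can influence it. Entropy loss is therefore amplified by at most the size of a region of influence, rather than exponentially in time.

\subsection{Consequences for spatial models}

Suppose that the sites lie in $\mathbb Z^d$ and that neighbors differ by at most $\rho$ in each coordinate. Then $V(r)\le(2\rho r+1)^d$. If a CGS with $Q$ concliques mixes in $T$ sweeps, Theorem~\ref{thm:lattice} bounds the mixing time of every sampler in Section~\ref{sec:scans} by $O(Q^dT^{d+2}\log n)$. Combining the theorem with the depth bound for random orders gives the following.

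\begin{corollary}\label{cor}
Consider a sequence of MRFs satisfying \eqref{eq:bounded} and $V(r)\le Ar^d$ for $r\ge1$, with $\Delta,b,A,d$ fixed. Call a quantity small if it is $(\log n)^{O(1)}$. The following are equivalent:
\begin{enumerate}
\item[(i)] some CGS with a small number of concliques has small mixing time;
\item[(ii)] the random scan has small mixing time;
\item[(iii)] the median mixing time of the $n!$ fixed orders is small;
\item[(iv)] the largest mixing time of the $n!$ fixed orders is small;
\item[(v)] $\Gamma$ is small.
\end{enumerate}
The same holds if ``small'' means $n^{o(1)}$.
\end{corollary}

The row-by-row order on a square grid has large depth. For that order we obtain one direction only: it mixes quickly whenever the checkerboard CGS does.

\section{Counterexamples with networks}\label{sec:network}

\subsection{Separation in both directions}

\begin{theorem}\label{thm:network}
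There are positive absolute constants $\Delta,b,c,C$ and two sequences of autologistic models, A and B, with $n\to\infty$. Each model satisfies \eqref{eq:bounded} and has a connected neighborhood graph with two concliques. For each, there is a collection $\mathcal S$ of samplers, consisting of the random scan and at least a fraction $1-1/n$ of the fixed orders, such that the mixing times satisfy
\begin{center}
\begin{tabular}{lcc}
 & CGS with two concliques & every sampler in $\mathcal S$\\ \hline
Model A & $\ge cn/\log n$ & $\le C\log n$\\
Model B & $\le C\log n$ & $\ge cn/\log n$
\end{tabular}
\end{center}
The lower bounds hold for the all-zero initial state.
\end{theorem}

Since $V\le n$, Theorem~\ref{thm:lattice} shows that if any one of our samplers mixes in $O(\log n)$ sweeps, then all mix in $O(n\log^4n)$. Thus Theorem~\ref{thm:network} is optimal up to logarithmic factors. By part (c), Model A also has $\Gamma=\Omega(n/\log^2n)$, although its random scan mixes in $O(n\log n)$ single-site updates.

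The efficiency measure used in [KKLN] is based on stationary autocorrelations, and these do not reveal the slow burn-in in Model A. The random scan is reversible, so the spectral gap $\gamma$ of $\sum_i(I-P_i)$ is $\Omega(1/\log n)$ (Levin and Peres 2017, Ch.~12). The detectability lemma bounds the norm of a CGS sweep on mean-zero functions in $L^2(\pi)$ by $(1+\gamma/\Delta^2)^{-1/2}$ (Anshu, Arad, and Vidick 2016). Every nonconstant statistic therefore has integrated autocorrelation time $O(\log n)$ under the CGS.

\subsection{Construction of the models}\label{sec:construction}

We first define a weighted graph of \emph{nodes}, with symmetric weights $J_{vw}$ and thresholds $c_v$. Fix $\theta=10^{-3}$, $M=10^6$, and a large integer $L$. The graph has three parts.

\emph{The fuse} is a path $a_0,a_0',a_1,a_1',\dots,a_{L-1}',a_L$. Edges $a_ja_j'$ have weight $M^3$, and edges $a_j'a_{j+1}$ have weight $M^3/20$. All thresholds are $\theta M^3$, except that $a_0$ has threshold $-M^3$.

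\emph{A monitor} $[j,\lambda;k,\lambda']$ consists of three new nodes $p,q,r$. The node $p$ \emph{reads $a_j$ at level $\lambda$}, meaning that it is joined to $a_j$ with weight $M^2$ and has threshold $\lambda M^2$. Likewise, $q$ reads $a_k$ at level $\lambda'$. The \emph{relay} $r$ has threshold $\theta M$, with $J_{pr}=M$ and $J_{qr}=-M$. The monitors used are
\begin{align*}
\text{Model A:}\quad&[j,\tfrac14;\,j,\tfrac34]\ \ (0\le j\le L);\\
\text{Model B:}\quad&[j,\tfrac\theta4;\,j-1,4\theta]\ \ (1\le j\le L)\quad\text{and}\quad[j,\tfrac12;\,j+2,4\theta]\ \ (0\le j\le L-2).
\end{align*}

\emph{The alarm} is the smallest complete binary tree, with all leaves at one depth, that has a separate leaf for each relay and each $a_j$. Its edges have weight $M^4$ and its nodes have threshold $\theta M^4$. Each relay, and also $a_L$, is joined to its leaf with weight $M^4$. Each $a_j$ with $j<L$ is joined to its leaf with weight $M^3/20$. Edges of weight $M^4$ are called \emph{heavy}.

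This graph has $\Theta(L)$ nodes and degree at most $7$, and $\sum_w|J_{vw}|\le3M^4$. It is bipartite, with all $a_j$ and all relays on the first side, and all $a_j'$, $p$, $q$ and leaves on the second.

Now replace each node by a \emph{group} of $m=\lceil C_0\log L\rceil$ binary sites, so that $L=\Theta(n/\log n)$. Replace each edge by a $D$-regular bipartite multigraph between the two groups, whose biadjacency matrix has second singular value at most $2\sqrt D$. Such multigraphs exist for all $m$ and all $D\ge3$ (Marcus, Spielman, and Srivastava 2018). We choose $D$, and then $C_0$, to be sufficiently large absolute constants. With $v(i)$ denoting the node of site $i$, define
\[
\pi(x)\propto\exp\Big\{\sum_{\text{edges }ij}J_{v(i)v(j)}x_ix_j-D\sum_ic_{v(i)}x_i\Big\},\qquad x\in\{0,1\}^n.
\]
Let $\bar x_{i,w}$ be the average of $x$ over the $D$ edges from $i$ to group $w$. Then
\begin{equation}\label{eq:logit}
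\operatorname{logit}f_i(1\mid x_{\mathcal N_i})=Dg_i(x),\qquad g_i(x)=\sum_wJ_{v(i)w}\bar x_{i,w}-c_{v(i)}.
\end{equation}
So \eqref{eq:bounded} holds with $\Delta=7D$ and $b=(1+e^{4DM^4})^{-1}$. The two sides give the concliques $\mathcal C_1,\mathcal C_2$.

Informally, almost all sites equal one in equilibrium. From the all-zero state, ones advance along the fuse and need time of order $L$ to reach its end. A relay offers a shortcut, because the alarm spreads ones everywhere in time $O(\log L)$. In Model A, a relay fires when a fuse group is seen partly filled. This happens under single-site updating, whereas the CGS fills a group in one step. In Model B, a relay fires when the advancing front is sharp, which happens under the CGS.

\section{Concluding remarks}\label{sec:conclude}

Under \eqref{eq:bounded}, passing from a typical single-site sampler to a CGS preserves polylogarithmic burn-in on lattices. On a network of bounded degree, the same change can lengthen or shorten burn-in by a factor of nearly $n$. In Model A this cancels, up to logarithms, the whole gain from replacing $n$ sequential steps per sweep by two.

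Several questions remain. We do not know whether fast mixing of an order of large depth, such as the row-by-row order, implies fast mixing of the CGS on a lattice. We do not know the best power of $T$ in the lattice bound, and Theorem~\ref{thm:network} does not exclude a comparison within logarithmic factors there. Finally, the degree in our counterexamples is far too large for numerical study, and examples of small degree would be of interest.

\appendix

\section{Proof of Theorem~\ref{thm:lattice}}

\subsection{Standard inequalities}

Let $d_H(\mu,\nu)^2=\sum_x(\sqrt{\mu(x)}-\sqrt{\nu(x)})^2$. The Hellinger distance $d_H$ is a metric, its square is jointly convex, and applying a Markov kernel to both arguments does not increase it. If $\mu\le R\nu$ pointwise, then
\begin{equation}\label{eq:hel}
d_H(\mu,\nu)^2\le\KL(\mu\,\|\,\nu)\le(2+\log R)\,d_H(\mu,\nu)^2
\end{equation}
(cf.~Birg\'e and Massart 1998). Put $e_i(\mu)=d_H(\mu,\mu P_i)^2$ and $C_b=2+\log(1/b)$. Since $P_i(x,x)\ge b$, we have $\mu\le b^{-1}\mu P_i$, and so
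\begin{equation}\label{eq:ek}
e_i(\mu)\le k_i(\mu)\le C_be_i(\mu).
\end{equation}
Any kernel $K$ on a finite space satisfies
\[
\KL(\mu K\,\|\,\nu K)\le\max_{x,x'}\|K(x,\cdot)-K(x',\cdot)\|_{\rm TV}\,\KL(\mu\,\|\,\nu)
\]
(Cohen et al.\ 1993). If a sweep kernel $K$ has mixing time $T$, it follows that $H(\mu K^T)\le H(\mu)/2$, or
\begin{equation}\label{eq:half}
H(\mu)\le2\{H(\mu)-H(\mu K^T)\}.
\end{equation}

\subsection{Bounding later updates by the initial distribution}

Fix a sequence of sites $i_1,i_2,\dots$ and write $\mu_t=\mu P_{i_1}\cdots P_{i_t}$. The first lemma uses a change of measure familiar from Donsker and Varadhan (1975). Related estimates for nearly stationary distributions appear in Liu et al.\ (2024).

\begin{lemma}\label{lem:path}
We have $d_H(\mu,\mu_t)^2\le\KL(\mu\,\|\,\mu_t)\le\sum_{s\le t}k_{i_s}(\mu)$.
\end{lemma}

\begin{proof}
Start two chains from $\mu$ and update $i_1,\dots,i_t$ in turn. The first chain uses the full conditionals of $\mu$, and the second uses those of $\pi$. The first has law $\mu$ at every step. By the chain rule, the relative entropy of its path law with respect to that of the second is $\sum_sk_{i_s}(\mu)$. Passing to the final state does not increase relative entropy.
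\end{proof}

Write $s\preceq t$ if there are indices $s=s_0<s_1<\dots<s_r=t$, with $r\ge0$, whose successive sites are equal or neighbors.

\begin{lemma}\label{lem:cone}
We have $e_{i_t}(\mu_{t-1})\le4\sum_{s\preceq t}k_{i_s}(\mu)$.
\end{lemma}

\begin{proof}
Let $A$ be the ordered product of the $P_{i_s}$ with $s<t$ and $s\preceq t$. Let $B$ be the ordered product of the remaining $P_{i_s}$ with $s<t$. If $s<s'\preceq t$ and $s\not\preceq t$, then $i_s$ and $i_{s'}$ are not neighbors, so their kernels commute. Hence $\mu_{t-1}=\mu AB$ and $\mu_t=\mu AP_{i_t}B$. Therefore
\[
d_H(\mu_{t-1},\mu_t)\le d_H(\mu A,\mu AP_{i_t})\le d_H(\mu,\mu A)+d_H(\mu,\mu AP_{i_t}).
\]
Apply Lemma~\ref{lem:path} to both terms.
\end{proof}

\subsection{Proof of part (a)}

Write $T$ sweeps of the CGS as $nT$ single-site updates. A chain in the definition of $\preceq$ uses at most one update from each conclique step, so it travels a distance of less than $QT$. Each $s$ therefore has at most $TV(QT)$ indices $t$ with $s\preceq t$. Each site occurs $T$ times. By \eqref{eq:half}, \eqref{eq:ek} and Lemma~\ref{lem:cone},
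\[
H(\mu)\le2\sum_{t=1}^{nT}k_{i_t}(\mu_{t-1})\le8C_b\sum_{t=1}^{nT}\sum_{s\preceq t}k_{i_s}(\mu)\le8C_bT^2V(QT)\sum_ik_i(\mu).
\]

\subsection{Proof of part (b)}

We first bound the entropy removed by one random update. Let $\nu$ have density $f$ with respect to $\pi$. By reversibility, $\nu P$ has density $Pf$, so
\[
H(\nu)-H(\nu P)=\sum_x\pi(x)\{P(f\log f)(x)-Pf(x)\log Pf(x)\}.
\]
The nonzero entries of $P(x,\cdot)$ are at least $b/n$. Apply \eqref{eq:hel} to $P(x,\cdot)$ and its reweighting by $f$. This bounds the term in braces by $2+\log(n/b)$ times
\[
\sum_{x'}P(x,x')\big(\sqrt{f(x')}-\sqrt{Pf(x)}\big)^2\le2\operatorname{Var}_{P(x,\cdot)}\sqrt f\le2\sum_{x'}P(x,x')\big(\sqrt{f(x')}-\sqrt{f(x)}\big)^2.
\]
The $\pi$-average of the right side is $(4/n)\sum_iE_\pi\operatorname{Var}_\pi(\sqrt f\mid x_{-i})$, which is at most $(4/n)\sum_ie_i(\nu)$. Thus
\begin{equation}\label{eq:onestep}
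H(\nu)-H(\nu P)\le\frac4n\Big(2+\log\frac nb\Big)\sum_ie_i(\nu).
\end{equation}

Next take $t<nT$ and independent uniform sites $i_1,\dots,i_t$. Say that $s\le t$ \emph{reaches} $i$ if $s\preceq t+1$ when $i_{t+1}=i$. In that case there is a walk $i_s=j_0,j_1,\dots,j_r=i$ in the graph such that $j_1,\dots,j_{r-1}$ are updated in this order after step $s$. Given $i_s$, a specified walk has this property with probability at most $T^{r-1}/(r-1)!$. Taking $\Delta$ to be an integer, the conditional expected number of sites reached is at most
\[
V(6\Delta T)+\sum_{r>6\Delta T}\frac{\Delta^rT^{r-1}}{(r-1)!}\le V(6\Delta T)+\Delta\sum_{u\ge6}(e/6)^u\le V(6\Delta T)+\Delta.
\]
Convexity of $e_i$ and Lemma~\ref{lem:cone} now give
\[
\sum_ie_i(\mu P^t)\le4\big[1+T\{V(6\Delta T)+\Delta\}\big]\sum_ik_i(\mu).
\]
Insert this into \eqref{eq:onestep} with $\nu=\mu P^t$, sum over $0\le t<nT$, and use \eqref{eq:half}.

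\subsection{Proof of part (c)}

We follow the proof of the detectability lemma in Anshu, Arad, and Vidick (2016), with $d_H$ in place of a Hilbert space norm. Let $K$ be a sweep in a fixed order, and let $\ell_j$ be the entropy removed when site $j$ is updated. Then $\sum_j\ell_j=H(\mu)-H(\mu K)$.

Just after site $i$ is updated, $e_i$ is zero. Updating a non-neighbor does not increase $e_i$, because the kernels commute. If a neighbor $j$ is updated from the current law $\nu$, the triangle inequality gives
\[
\sqrt{e_i(\nu P_j)}\le\sqrt{e_i(\nu)}+2d_H(\nu,\nu P_j)\le\sqrt{e_i(\nu)}+2\sqrt{\ell_j}.
\]
Hence $e_i(\mu K)\le4\Delta\sum_{j\in\mathcal N_i}\ell_j$. By \eqref{eq:AT} and \eqref{eq:ek},
\[
H(\mu K)\le4C_b\Delta^2\Gamma\{H(\mu)-H(\mu K)\}.
\]
For the random scan, convexity gives $H(\mu P)\le n^{-1}\sum_iH(\mu P_i)\le\{1-1/(n\Gamma)\}H(\mu)$. Also $\Gamma\ge1$, as is seen from densities depending on one site. In both cases, then, a sweep multiplies $H$ by at most $1-1/(C\Gamma)$. Since $\pi(x)\ge b^n$, initially $H\le n\log(1/b)$. Pinsker's inequality completes the proof. \qed

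\section{Proof of Theorem~\ref{thm:network}}

Put $\varepsilon=M^{-5}$ and $\zeta=\varepsilon/10$. We take the CGS to update $\mathcal C_1$ first. Exchanging the two concliques changes its mixing time by at most one, and only adds an initial step to the argument from the all-zero state.

\subsection{Inputs to the nodes}

For a vector $y$ with entries $y(v)\in[0,1]$, let $h_v(y)=\sum_wJ_{vw}y(w)-c_v$. Call $v$ \emph{on} if $h_v(y)\ge1$ and \emph{off} if $h_v(y)\le-1$. A node may be neither. Call two nodes \emph{partners} if they are $a_j,a_j'$ or are joined by a heavy edge. Substitution of the weights gives the following facts, whatever the unmentioned entries of $y$.
\begin{enumerate}
\item[(N1)] A node is on if one of its partners has $y\ge2\theta$.
\item[(N2)] The node $a_0$ is always on. The node $a_j$ is on if $y\ge40\theta$ at $a_{j-1}'$ or at its leaf.
\item[(N3)] A node reading $a_j$ at level $\lambda$ is on if $y(a_j)\ge\lambda+2/M$, and off if $y(a_j)\le\lambda-2/M$.
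\item[(N4)] A relay is on if $y(p)-y(q)\ge2\theta$. It is off if $y(p)-y(q)\le\theta/2$ and its leaf has $y\le\varepsilon$.
\item[(N5)] A tree node is off if all its partners have $y\le\varepsilon$.
\item[(N6)] The node $a_j'$ is off if $y(a_j)+y(a_{j+1})/20\le0.98\theta$. For $0<j<L$, the node $a_j$ is off if $y(a_j')+\{y(a_{j-1}')+y(\text{leaf})\}/20\le0.98\theta$. The node $a_L$ is off if $y(a_{L-1}')/20\le0.98\theta$ and its leaf has $y\le\varepsilon$.
\item[(N7)] If $y\equiv1$, then $h_v(y)\ge2$ for all $v$.
\end{enumerate}
For (N6), note that the monitors add at most $4M^2=0.004\,\theta M^3$ to the input of a fuse node.

\subsection{Evolution of the group averages}

We place all samplers on the time interval $[0,n]$. For the random scan, give each site a rate-one Poisson clock. For a fixed order, update the $k$th site at times $k/n,\,1+k/n,\dots$. For the CGS, update $\mathcal C_1$ at times $1/2,3/2,\dots$ and $\mathcal C_2$ at times $1,2,\dots$. Let $y_t(v)$ be the fraction of ones in group $v$ at time $t$, taken right-continuous.

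Set $\phi(t)=1-e^{-t}$ for the random scan and $\phi(t)=\min(t,1)$ for a fixed order. In both cases $1-e^{-t}\le\phi(t)\le t$. Call a schedule \emph{regular} if, for every group and all $0\le s\le t\le n$, the fraction of the group updated in $(s,t]$ is within $\zeta$ of $\phi(t-s)$.

For Poisson clocks this count is binomial, and for a uniformly random order it is hypergeometric. Apply Hoeffding's inequality with $s,t$ on a grid of mesh $\zeta/8$, and use monotonicity between grid points. Regularity then fails with probability $O(n^3e^{-\zeta^2m/8})$, which is below $1/n$ if $C_0$ is large. Let $\mathcal S$ consist of the random scan and the regular fixed orders.

Each update uses a new uniform variable $U$ and writes a one if $U\le f_i(1\mid x_{\mathcal N_i})$. Call it \emph{noisy} if $U\notin(\delta,1-\delta)$, where $\delta=e^{-D/2}$. By \eqref{eq:logit}, an update that is not noisy writes a one when $g_i\ge1/2$ and a zero when $g_i\le-1/2$. Call an update a \emph{mistake} if it writes a zero while its node is on, or a one while its node is off.

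\begin{lemma}\label{lem:averages}
Fix the CGS or a sampler in $\mathcal S$. There is an event of probability $1-O(1/n)$, determined by the clocks and uniform variables, on which the following hold for every initial state.

In each interval $(k,k+1]\subset[0,n]$, at most $C_1m/D$ sites of each group make a mistake, where $C_1=2+14/\zeta^3$. For a sampler in $\mathcal S$ and $0\le s\le t\le n$:
\begin{enumerate}
\item[(A1)] $|y_t(v)-y_s(v)|\le t-s+\varepsilon$.
\item[(A2)] If $v$ is on throughout $[s,t)$, then $y_t(v)\ge\phi(t-s)-\varepsilon$. If it is off throughout $[s,t)$, then $y_t(v)\le1-\phi(t-s)+\varepsilon$.
\item[(A3)] If the initial state is zero and $v$ is off throughout $[0,s)$, then $y_t(v)\le\phi(t-s)+\varepsilon$. In particular, $y(v)\le\varepsilon$ on $[0,s]$.
\end{enumerate}
For the CGS:
\begin{enumerate}
\item[(A4)] Updating a group gives $y(v)\ge1-\varepsilon$ if $v$ is on, and $y(v)\le\varepsilon$ if $v$ is off.
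\end{enumerate}
\end{lemma}

\begin{proof}
In a unit interval, each site independently has a noisy update with probability at most $2\delta\le1/D$. By Hoeffding's inequality, with probability $1-O(1/n)$ no group has more than $2m/D$ such sites in any interval $(k,k+1]$. Our event is this one, together with regularity in the case of the random scan.

A mistake that is not noisy requires $|g_i-h_{v(i)}|>1/2$. Consider a sampler in $\mathcal S$ and an interval of length $\zeta$. Let $x$ be the configuration at its start, and let $z$ indicate the sites updated during it. Every group average of $z$ is at most $2\zeta$.

For a $[0,1]$-valued function on group $w$, the singular value bound and Chebyshev's inequality show that at most $m/(D\zeta^2)$ sites of an adjacent group have a local average differing from the group average by more than $\zeta$. Apply this to $x$ and $z$ on each group adjacent to $v$. For all but $14m/(D\zeta^2)$ sites $i$ of group $v$, each current local average is then within $6\zeta$ of the current group average throughout the interval. For those sites $|g_i-h_v|\le18M^4\zeta<1/2$. Summing over $1/\zeta$ intervals gives the bound on mistakes. For the CGS, the neighbors of a group do not change while it is updated, so the argument applies to $x$ alone. This also gives (A4) for large $D$.

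Property (A1) follows from regularity. For (A2) and (A3), put $W=\log(1/\zeta)$. At any time, at most a fraction $2\zeta$ of a group had its latest update at least $W$ time units earlier. At most a fraction $(W+2)C_1/D\le\zeta$ made a mistake in the last $W$ time units. So the latest update was a mistake for at most a fraction $3\zeta$. Since a fraction within $\zeta$ of $\phi(t-s)$ is updated in $(s,t]$, both properties follow.
\end{proof}

From now on we work on the event of Lemma~\ref{lem:averages}.

\subsection{Raising the alarm}

For a sampler in $\mathcal S$, say that $v$ is \emph{lit from $t$} if it is on throughout $[t,n]$. By (A2), such a node satisfies
\begin{equation}\label{eq:growth}
y(v)\ge2\theta\text{ from }t+3\theta,\qquad y(v)\ge6\theta\text{ from }t+7\theta,\qquad y(v)\ge40\theta\text{ from }t+50\theta.
\end{equation}
In particular, its partners are lit from $t+3\theta$. Also, if $a_j'$ is lit from $t$, then $a_{j+1}$ is lit from $t+50\theta$.

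\begin{lemma}\label{lem:ignite}
For a sampler in $\mathcal S$, suppose that $v,w$ are partners and $y_t(v)\ge10\theta$. Then $w$ is lit from $t$, and $v$ is lit from $t+3\theta$.
\end{lemma}

\begin{proof}
By (A1) and (N1), $w$ is on throughout $[t,t+7\theta]$. By (A2) and (N1), $v$ is on throughout $[t+3\theta,t+7\theta]$. Suppose there is a first later time at which one of them is not on. At that time (A2) gives both averages at least $\phi(4\theta)-\varepsilon\ge2\theta$, contradicting (N1).
\end{proof}

For a sampler in $\mathcal S$, the \emph{alarm is raised} when an endpoint of a heavy edge has $y\ge10\theta$. For the CGS, it is raised when such an endpoint has $y\ge2\theta$ just after its own update.

\begin{lemma}\label{lem:couple}
Fix the CGS or a sampler in $\mathcal S$. There are a deterministic time $t_*=O(\log n)$ and an event of probability $1-o(1)$ on which the following holds. Any two runs that use the same clocks and uniform variables, and both raise the alarm by time $6$, agree at time $t_*$ and have $y_{t_*}(v)\ge1-2\varepsilon$ for all $v$.
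\end{lemma}

\begin{proof}
The heavy edges form a connected graph of diameter $O(\log L)$. For a sampler in $\mathcal S$, Lemma~\ref{lem:ignite} and \eqref{eq:growth} light all its nodes within time $O(\log L)$. Then (N2), (N1) and (N3), with (A2), light the remaining nodes in bounded time. For the CGS, (N1) and (A4) show that two partners sustain each other once the alarm is raised, and the same propagation applies. So there is $t_1=O(\log n)$ such that, throughout $[t_1,n]$ and in both runs, all nodes are on and have $y\ge1-2\varepsilon$.

To obtain exact agreement we count clusters, as is done for sparse error-correcting codes (cf.~Gottesman 2014). Let $\ell=\lceil2\log_2n\rceil$ and $\omega=\lceil\sqrt D\rceil$. Consider the windows $I_k=(t_1+k\omega,t_1+(k+1)\omega]$ for $0\le k\le3\ell$, and let $t_*$ be the end of the last. Join $(i,k)$ to $(i',k')$ when $|k-k'|\le1$ and $i,i'$ are equal or neighbors. This graph has degree at most $24D$.

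Let $Z$ be the set of $(i,k)$ such that $x_i=0$ in at least one run at some time in the closure of $I_k$. Within one group and one window, the size of $Z$ is at most
\[
2\{2\varepsilon+(\omega+2)C_1/D\}m\le5\varepsilon m.
\]
For $k\ge1$, call $(i,k)$ \emph{faulty} if $i$ has no update in $I_{k-1}$ or has a noisy update in $I_{k-1}\cup I_k$. This has probability at most $\eta=e^{-\omega}+4\omega\delta$. These events are independent over pairs $(i,k)$ having a given parity of $k$.

Suppose $(i,k)\in Z$, with $k\ge1$, is not faulty. Its zero was written in $I_{k-1}\cup I_k$ by an update with $g_i<1/2$. Put $\alpha=1/(2M^4)$. By (N7), there are an adjacent group $w$ and a window $k'\in\{k-1,k\}$ such that at least a fraction $\alpha$ of the edges from $i$ to $w$ end at sites $i'$ with $(i',k')\in Z$.

Let $X$ be a set of such elements sharing the same group, window, $w$ and $k'$. Let $X'$ be the set of their neighbors in $Z$ in group $w$ and window $k'$. The singular value bound gives
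\[
\alpha|X|\le\frac{|X||X'|}m+\frac2{\sqrt D}\sqrt{|X||X'|}.
\]
Since $|X'|/m\le5\varepsilon\le\alpha/2$, we get $|X'|\ge\alpha^2D|X|/16$. Each $(w,k')$ arises from at most $14$ choices of group and window. Hence any $S\subset Z$ in windows $k\ge1$, with fewer than half its elements faulty, has at least $\alpha^2D|S|/448\ge2|S|$ neighbors in $Z$. If $S$ is connected, it can be enlarged to a connected subset of $Z$ of size $2|S|$, reaching at most one window earlier.

Suppose the runs disagree at $t_*$. An update can create a disagreement only when a neighbor disagrees, and a disagreeing site is zero in one run. Tracing back from $t_*$ gives a connected subset of $Z$ of size $\ell$ in windows $k\ge2\ell$. It cannot be doubled $\ell$ times, because $2^\ell>n(3\ell+1)$. So some connected set of size $s\ge\ell$ is at least half faulty.

There are at most $n(3\ell+1)(24eD)^s$ connected sets of size $s$. Each is at least half faulty with probability at most $2^s\eta^{s/4}$. For large $D$ we have $48eD\eta^{1/4}\le1/2$, so the total probability is at most $n(3\ell+1)2^{1-\ell}=o(1)$.
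\end{proof}

\subsection{Model A}

\emph{Samplers in $\mathcal S$ raise the alarm by time $6$ from every state.}
Let $\tau_j$ be the first time at which $y(a_j)\ge1/2$. Then $\tau_0\le1$. By Lemma~\ref{lem:ignite} and \eqref{eq:growth}, $a_{j+1}$ is lit from $\tau_j+50\theta$. Thus $\tau_{j+1}\le\tau_j+1$ whenever $\tau_j\le5$. If $\tau_L\le5$, then $a_L$ raises the alarm. Otherwise some $j$ has $\tau=\tau_j\in(5,6]$. Consider the monitor of this $a_j$.

Its node $q$ is off throughout $[0,\tau)$, so $y(q)\le e^{-4.9}+\varepsilon<0.01$ on $[\tau-0.1,\tau]$. By (A1), $y(a_j)\ge0.29$ on $[\tau-0.2,\tau]$, so $p$ is on during that interval. By (A2), $y(p)\ge0.09$ on $[\tau-0.1,\tau]$. The relay is therefore on throughout $[\tau-0.1,\tau]$, and $y_\tau(r)\ge0.09\ge10\theta$.

\medskip
\emph{From the all-zero state, the CGS keeps $y\le\varepsilon$ on the tree for $L$ sweeps.}
We claim that, after $s\le2L$ conclique steps:
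\begin{itemize}
\item the first $s$ fuse nodes have $y\ge1-\varepsilon$, and the others have $y\le\varepsilon$;
\item in each monitor, $y(p)$ and $y(q)$ are both at most $\varepsilon$ or both at least $1-\varepsilon$;
\item all relays and tree nodes have $y\le\varepsilon$.
\end{itemize}
This follows by induction using (A4). The first statement is preserved by (N1), (N2) and (N6). The second is preserved by (N3), because $p$ and $q$ read the same node and are updated together. The third is preserved by (N4) and (N5), since $a_L$ is fuse node number $2L+1$.

\subsection{Model B}

\emph{The CGS raises the alarm by time $5$ from every state.}
Suppose not. Then no monitor has $p$ on and $q$ off at the updates at times $2$ and $3$, since its relay would raise the alarm at the next step.

At time $3/2$ we have $y(a_0)\ge1-\varepsilon$ and $y(a_L)<2\theta$. Let $j\ge1$ be the least index with $y(a_j)<2\theta$ at that time. By (N1), (N2) and (A4), the nodes $a_{j-1}',a_j,a_j',\dots$ reach $1-\varepsilon$ at times $2,5/2,3,\dots$. If $j\ge L-2$, then $a_L$ raises the alarm by time $9/2$. So $j\le L-3$.

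At time $3/2$, if $y(a_{k-1})<2\theta$, then the node $q$ of $[k,\theta/4;k-1,4\theta]$ is off. Its node $p$ is therefore not on, so $y(a_k)<\theta/3$. By induction, $y(a_k)<\theta/3$ for all $k>j$. By (N6), the nodes $a_{j+1}'$ and $a_{j+2}'$ have $y\le\varepsilon$ at time $2$. The leaf of $a_{j+2}$ then has $y<2\theta$, so (N6) gives $y(a_{j+2})\le\varepsilon$ at time $5/2$. At that time $y(a_j)\ge1-\varepsilon$. Hence $[j,1/2;j+2,4\theta]$ has $p$ on and $q$ off at time $3$, a contradiction.

\medskip
\emph{From the all-zero state, samplers in $\mathcal S$ keep $y\le\varepsilon$ on the tree until time $18\theta L$.}
Let $\sigma$ be the first time at which a tree node, a relay or $a_L$ is not off. By (A3), all these nodes have $y\le\varepsilon$ on $[0,\sigma]$. It suffices to show that $\sigma\ge18\theta L$, so we may assume $\sigma\le L$.

Let $s_j$ be the first time at which some fuse node from $a_j$ onward is not off, with $s_j=\infty$ if there is no such time. Then $0=s_0\le s_1\le\cdots$. Suppose $j\ge1$ and $s_j\le\sigma$. At time $s_j$, all fuse nodes from $a_j$ onward have $y\le\varepsilon$. By (N6), only $a_j$ among them can fail to be off, and this forces $y_{s_j}(a_{j-1}')\ge19\theta$. Applying (A3) to $a_{j-1}'$ gives
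\begin{equation}\label{eq:slow}
s_j\ge s_{j-1}+18\theta.
\end{equation}
By (A1), $y(a_{j-1}')\ge10\theta$ at time $s_j-8\theta$. Lemma~\ref{lem:ignite} shows that $a_{j-1}$ is lit from $s_j-8\theta$ and that $a_{j-1}'$ is lit from $s_j$. By \eqref{eq:growth},
\begin{equation}\label{eq:behind}
y(a_{j-1})\ge6\theta\quad\text{from time }s_j\text{ on}.
\end{equation}
Also $a_j$ is lit from $s_j+50\theta$, which is true for $j=0$ as well. Each further $a_k$ is lit at most $53\theta$ after $a_{k-1}$. So, if $0\le j\le L-2$ and $s_j\le\sigma$,
\begin{equation}\label{eq:ahead}
y(a_{j+2})\ge6\theta\quad\text{from time }s_j+0.4\text{ on}.
\end{equation}

Assign the time $s^*=s_j$ to the monitor $[j,\theta/4;j-1,4\theta]$, and the time $s^*=s_j+0.4$ to $[j,1/2;j+2,4\theta]$. In either case (A3) and (N3) show that $p$ is off before $s^*$. If $s^*>\sigma$, then $y_\sigma(p)\le\varepsilon$. If $s^*\le\sigma$, then $q$ is lit from $s^*$ by \eqref{eq:behind} or \eqref{eq:ahead}, and (A2) and (A3) give
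\[
y_\sigma(p)\le\phi(\sigma-s^*)+\varepsilon\le y_\sigma(q)+2\varepsilon.
\]
By (N4), all relays are off at time $\sigma$. By (N5), so are all tree nodes. Thus $a_L$ is not off, and $s_L\le\sigma$. Summing \eqref{eq:slow} gives $\sigma\ge18\theta L$.

\subsection{Conclusion of the proof}

In each model, consider a sampler that was shown to raise the alarm by time $6$. Apply Lemma~\ref{lem:couple} to one run from an arbitrary state and one from $\pi$. The runs agree from time $t_*=O(\log n)$ on, with probability $1-o(1)$ uniformly in the initial state. This gives the upper bounds. The stationary run also shows that, under $\pi$, the root of the tree has $y\ge1-2\varepsilon$ with probability $1-o(1)$.

For the other samplers, started from zero, the root has $y\le\varepsilon$ throughout $[0,18\theta L]$ with probability $1-o(1)$. The total variation distance from $\pi$ is therefore $1-o(1)$ over this interval, and $L=\Theta(n/\log n)$. This gives the lower bounds.

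Finally, the Poisson clocks generate the discrete random scan as their sequence of updates. With probability $1-o(1)$, at most $2nt_*$ updates occur by time $t_*$, and at least $9\theta Ln$ occur by time $18\theta L$. Both bounds thus hold for the discrete random scan, with a change of constants. \qed

\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Anari, N., V. Jain, F. Koehler, H. T. Pham, and T.-D. Vuong. 2024. ``Universality of Spectral Independence with Applications to Fast Mixing in Spin Glasses.'' In \emph{Proceedings of SODA 2024}.

Anshu, A., I. Arad, and T. Vidick. 2016. ``Simple Proof of the Detectability Lemma and Spectral Gap Amplification.'' \emph{Physical Review B} 93: 205142.

Besag, J. 1974. ``Spatial Interaction and the Statistical Analysis of Lattice Systems.'' \emph{Journal of the Royal Statistical Society, Series B} 36: 192--236.

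Birg\'e, L., and P. Massart. 1998. ``Minimum Contrast Estimators on Sieves: Exponential Bounds and Rates of Convergence.'' \emph{Bernoulli} 4: 329--75.

Blanca, A., and M. T. Rafid. 2026. ``Optimal Mixing of the Systematic Scan Dynamics via Approximate Tensorization of Entropy.'' arXiv:2609.05750.

Caputo, P., G. Menz, and P. Tetali. 2015. ``Approximate Tensorization of Entropy at High Temperature.'' \emph{Annales de la Facult\'e des Sciences de Toulouse} 24: 691--716.

Caputo, P., and D. Parisi. 2021. ``Block Factorization of the Relative Entropy via Spatial Mixing.'' \emph{Communications in Mathematical Physics} 388: 793--818.

Chlebicka, I., K. {\L}atuszy\'nski, and B. Miasojedow. 2025. ``Solidarity of Gibbs Samplers: The Spectral Gap.'' \emph{Annals of Applied Probability} 35. arXiv:2304.02109.

Cohen, J. E., Y. Iwasa, G. Rautu, M. B. Ruskai, E. Seneta, and G. Zbaganu. 1993. ``Relative Entropy under Mappings by Stochastic Matrices.'' \emph{Linear Algebra and Its Applications} 179: 211--35.

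Diaconis, P. 2013. ``Some Things We've Learned (about Markov Chain Monte Carlo).'' \emph{Bernoulli} 19: 1294--1305.

Ding, J., and Y. Peres. 2013. ``Sensitivity of Mixing Times.'' \emph{Electronic Communications in Probability} 18.

Donsker, M. D., and S. R. S. Varadhan. 1975. ``Asymptotic Evaluation of Certain Markov Process Expectations for Large Time, I.'' \emph{Communications on Pure and Applied Mathematics} 28: 1--47.

Dyer, M., A. Sinclair, E. Vigoda, and D. Weitz. 2004. ``Mixing in Time and Space for Lattice Spin Systems: A Combinatorial View.'' \emph{Random Structures and Algorithms} 24: 461--79.

Gaitonde, J., and E. Mossel. 2024. ``Comparison Theorems for the Mixing Times of Systematic and Random Scan Dynamics.'' arXiv:2410.11136.

Gonzalez, J., Y. Low, A. Gretton, and C. Guestrin. 2011. ``Parallel Gibbs Sampling: From Colored Fields to Thin Junction Trees.'' In \emph{Proceedings of AISTATS 2011}.

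Gottesman, D. 2014. ``Fault-Tolerant Quantum Computation with Constant Overhead.'' \emph{Quantum Information and Computation} 14: 1338--72.

Guo, H., K. Kara, and C. Zhang. 2018. ``Layerwise Systematic Scan: Deep Boltzmann Machines and Beyond.'' In \emph{Proceedings of AISTATS 2018}.

He, B., C. De Sa, I. Mitliagkas, and C. R\'e. 2016. ``Scan Order in Gibbs Sampling: Models in Which It Matters and Bounds on How Much.'' In \emph{Advances in Neural Information Processing Systems} 29.

Kaiser, M. S., S. N. Lahiri, and D. J. Nordman. 2012. ``Goodness of Fit Tests for a Class of Markov Random Field Models.'' \emph{Annals of Statistics} 40: 104--30.

Kaplan, A., M. S. Kaiser, S. N. Lahiri, and D. J. Nordman. 2020. ``Simulating Markov Random Fields with a Conclique-Based Gibbs Sampler.'' \emph{Journal of Computational and Graphical Statistics} 29: 286--96. arXiv:1808.04739.

Levin, D. A., and Y. Peres. 2017. \emph{Markov Chains and Mixing Times}. 2nd ed. American Mathematical Society.

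Liu, K., S. Mohanty, P. Raghavendra, A. Rajaraman, and D. X. Wu. 2024. ``Locally Stationary Distributions: A Framework for Analyzing Slow-Mixing Markov Chains.'' In \emph{Proceedings of FOCS 2024}.

Marcus, A. W., D. A. Spielman, and N. Srivastava. 2018. ``Interlacing Families IV: Bipartite Ramanujan Graphs of All Sizes.'' \emph{SIAM Journal on Computing} 47: 2488--2509.

Peres, Y., and P. Winkler. 2013. ``Can Extra Updates Delay Mixing?'' \emph{Communications in Mathematical Physics} 323: 1007--16.

Pippenger, N. 1985. ``On Networks of Noisy Gates.'' In \emph{Proceedings of FOCS 1985}.

Roberts, G. O., and J. S. Rosenthal. 2015. ``Surprising Convergence Properties of Some Simple Gibbs Samplers under Various Scans.'' \emph{International Journal of Statistics and Probability} 5: 51--60.

Stroock, D. W., and B. Zegarlinski. 1992. ``The Logarithmic Sobolev Inequality for Discrete Spin Systems on a Lattice.'' \emph{Communications in Mathematical Physics} 149: 175--93.

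von Neumann, J. 1956. ``Probabilistic Logics and the Synthesis of Reliable Organisms from Unreliable Components.'' In \emph{Automata Studies}, 43--98. Princeton University Press.

\endgroup
\end{document}
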